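\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\JC}{\mathcal{J}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\BS}{\mathscr{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vertex}{vert}
\DeclareMathOperator{\vol}{vol}

\title{On the Total Slack in $\Delta$-modular ILP, and a Tight Bound\\ on the Number of Integer Vertices for Any Number of Inequalities}
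\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\PC_I$ be the integer hull of a system $Ax\le b$, where $b$ is an integer vector and $A$ is an integer $m\times n$ matrix of rank $n$ whose $n\times n$ minors are at most $\Delta$ in absolute value. Gribanov, Malyshev \& Shumilov showed that an integer point on a $k$-face of $\PC_I$ has $n-k$ linearly independent inequalities with slacks at most $\Delta-1$ each. They deduced that $|\vertex(\PC_I)|\le 2\binom mn\Delta^{n-1}$.

We show that the inequalities can be chosen so that the \emph{sum} of their slacks is at most $\Delta-1$. Our main result determines the largest possible value of $|\vertex(\PC_I)|$ for all $n$, $m$ and $\Delta$, up to a factor $2^{O(n)}$. With $\mu=(m/n)^{\lfloor n/2\rfloor}$, this value is
$$
\mu\cdot\Bigl(1+\frac1n\ln\frac{\Delta}{\mu}\Bigr)^{n-1}\ \text{ for }\Delta\ge\mu,
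\qquad
\Delta\cdot\min\Bigl\{1+\frac1n\ln\frac{\mu}{\Delta},\ \Delta^{2/n},\ n\Bigr\}^{n/2}\ \text{ for }\Delta\le\mu .
$$
In particular, the state of the art bound $m^n\cdot O(n)^{n+1.5}\cdot\log^{n-1}(n\Delta)$ improves to $2^{O(n)}\cdot(m/n)^{\lfloor n/2\rfloor}\cdot(1+\frac1n\ln\Delta)^{n-1}$.
\end{abstract}

\section{Basic definitions and notations}

Throughout, $m\ge n\ge2$, the matrix $A\in\ZZ^{m\times n}$ has rank $n$ and rows $a_1,\dots,a_m$, and $b\in\ZZ^m$. We put $\PC=\{x\in\RR^n\colon Ax\le b\}$ and $\PC_I=\conv(\PC\cap\ZZ^n)$. The rows with indices in $\JC$ form the matrix $A_{\JC}$.

\begin{definition}
A set $\BC$ of $n$ row indices is a \emph{base} if $D_{\BC}:=|\det A_{\BC}|\ne0$. We write $\Delta(A)=\max_{\BC}D_{\BC}$. For a positive integer $\Delta$, the matrix is \emph{$\Delta$-modular} if $\Delta(A)\le\Delta$.
\end{definition}

We always assume that $A$ is $\Delta$-modular, and we abbreviate
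$$
d=\lfloor n/2\rfloor,\qquad \mu=(m/n)^d,\qquad \psi(D)=\Bigl(1+\frac{\ln D}{n}\Bigr)^{n-1}\quad(D\ge1).
$$
The notation $f\lesssim g$ means that $f\le C^n g$ for an absolute constant $C$. We write $f\approx g$ if $f\lesssim g\lesssim f$.

A \emph{body} is a compact convex set with non-empty interior. It is \emph{symmetric} if $K=-K$, and then its polar is $K^\circ=\{c\colon \ip cx\le1\text{ for all }x\in K\}$. We use four classical facts.
\begin{itemize}
\item[(F1)] (Minkowski.) A symmetric body $K$ with $K\cap\ZZ^n=\{0\}$ has $\vol K\le2^n$.
\item[(F2)] (Blaschke--Santal\'o, see \cite{Schneider}; Bourgain \& Milman \cite{BM}.) Every symmetric body $K\subset\RR^n$ satisfies $\vol K\cdot\vol K^\circ\approx n^{-n}$.
\item[(F3)] (Rogers \& Shephard, see \cite{Schneider}.) Every body $K\subset\RR^n$ satisfies $\vol(K-K)\le4^n\vol K$.
\item[(F4)] (Kiefer \& Wolfowitz \cite{KieferW}.) If $a_1,\dots,a_m$ span $\RR^n$, there are $\pi_i\ge0$ with $\sum_i\pi_i=n$ such that $Q=\sum_i\pi_ia_ia_i^\top$ is invertible and $a_i^\top Q^{-1}a_i\le1$ for all $i$.
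\end{itemize}

\section{A sharper connection between $\Delta$-modular ILP and LP}

Let $v$ be an integer point on a $k$-face of $\PC_I$. Due to Gribanov, Malyshev \& Shumilov \cite[Theorem~1]{GMS}, some $n-k$ linearly independent inequalities have slacks at most $\Delta-1$ at $v$.\footnote{The statement in \cite{GMS} names one index set for the whole face, while the proof there builds the set from the point $v$. We work with the pointwise form and make no claim about a common set. For vertices the two forms coincide.} Due to Kuhlmann \& Weismantel \cite[Theorem~3]{KW}, a vertex of $\PC_I$ lies on a face of $\PC$ of dimension at most $\Delta-1$, so it has a base with at most $\Delta-1$ non-zero slacks. The next theorem implies both facts. For $m=n$ and $k=0$ it goes back to Gomory \cite{Gomory}.

\begin{theorem}\label{th:slack}
Let $\FC$ be a $k$-dimensional face of $\PC_I$ and $v\in\FC\cap\ZZ^n$. Then there is an index set $\JC$ with $|\JC|=\rank(A_{\JC})=n-k$ and
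$$
\|b_{\JC}-A_{\JC}v\|_1\le\Delta-1 .
$$
\end{theorem}

\begin{proof}
Put $u=b-Av$, $w_i=u_i+1$ and $\hat a_i=a_i/w_i$. We select a base by applying the rule of \cite[Lemma~2]{KW} to these rescaled rows. Call a base \emph{maximal} if it maximizes $|\det(\hat a_j\colon j\in\BC)|$. Fix a vector $c$ that is not in the span of any $n-1$ rows. Let $y^{\BC}\in\RR^m$ be the vector with support $\BC$ and $\sum_jy^{\BC}_j\hat a_j=c$. Choose a maximal base $\BC$ with the largest $\|y^{\BC}\|_2$.

For $j\in\BC$, let $\sigma_j$ be the sign of $y_j^{\BC}$, and define $r_j$ by $A_{\BC}r_j=\sigma_je_j$. For every $i$ we have
$$
\hat a_i=\sum_{j\in\BC}\gamma_{ij}\sigma_j\hat a_j,\qquad\text{where }\ \gamma_{ij}=\frac{w_j}{w_i}\ip{a_i}{r_j}.
$$
Replacing $\hat a_j$ by $\hat a_i$ multiplies the absolute value of the determinant by $|\gamma_{ij}|$. Hence $|\gamma_{ij}|\le1$.

We claim that $\gamma_{ij}=1$ and $\gamma_{il}=-1$ cannot hold together. Otherwise $i\notin\BC$, and both $\BC-j+i$ and $\BC-l+i$ are maximal. Their vectors are the points of the line $y^{\BC}+\tau\bigl(e_i-\sum_{h\in\BC}\gamma_{ih}\sigma_he_h\bigr)$ with $\tau=|y^{\BC}_j|>0$ and $\tau=-|y^{\BC}_l|<0$. So $y^{\BC}$ lies strictly between them, and one of them has a larger norm, a contradiction.

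Let $L$ be the $k$-dimensional subspace parallel to $\FC$. The vectors $r_j$ form a basis of $\RR^n$, so there is $\JC\subseteq\BC$ of size $n-k$ such that the span of $\{r_j\colon j\in\JC\}$ meets $L$ only in $0$. The set
$$
\{0\}\cup\{t\,r_j\colon j\in\JC,\ t\in\ZZ,\ -w_j/2<t\le w_j/2\}
$$
has $1+\sum_{j\in\JC}u_j$ elements. It lies in the lattice $A_{\BC}^{-1}\ZZ^n$, in which $\ZZ^n$ has index $D_{\BC}\le\Delta$.

Suppose that $\sum_{j\in\JC}u_j\ge\Delta$. Then two of these elements have a non-zero integer difference $z=t\,r_j-t'r_l$, and
$$
\frac{\ip{a_i}{z}}{w_i}=\frac{t}{w_j}\gamma_{ij}-\frac{t'}{w_l}\gamma_{il}\qquad\text{for all }i.
$$
The right-hand side is at most $1$ in absolute value. Equality would force $t/w_j=t'/w_l=1/2$ and $\{\gamma_{ij},\gamma_{il}\}=\{1,-1\}$, which the claim excludes. By integrality, $|\ip{a_i}{z}|\le u_i$ for all $i$. Thus $v\pm z\in\PC\cap\ZZ^n$. Since $\FC$ is a face, $z\in L$, contrary to the choice of $\JC$.
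\end{proof}

The bound is attained for all $\Delta$ and all $k<n$. Take the system $\Delta x_1\le\Delta-1$, $x_2\le0,\dots,x_n\le0$, and the point $v$ whose first $n-k$ coordinates are $0$ and whose other coordinates are $-\Delta$.

\begin{corollary}\label{cor:explicit}
$|\vertex(\PC_I)|\le2\cdot\binom mn\cdot\binom{n+\Delta-2}{n-1}$.
\end{corollary}
\begin{proof}
Assign to each vertex a base given by Theorem~\ref{th:slack}. The first $n-1$ slacks of this base can be chosen in $\binom{n+\Delta-2}{n-1}$ ways. They determine a line, which contains at most two vertices.
\end{proof}

The last binomial coefficient is at most $\min\{\Delta^{n-1},n^{\Delta-1}\}$, so the corollary is never worse than the bound of \cite{GMS}. The true order of $|\vertex(\PC_I)|$ requires a different method.

\section{The maximum number of integer vertices}

\subsection{Related works and the new bound}

Due to McMullen \cite{McMullen}, the polyhedron $\PC$ itself has $\lesssim\mu$ vertices. Due to Bludov, Gribanov et al.\ \cite{Bludov}, it also has $\lesssim n^{n/2}\Delta$ vertices. Neither result covers $\PC_I$.

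For integer hulls, Cook, Hartmann et al.\ \cite{CHKM} proved the bound $m^n\cdot O(n)^{n-1}\cdot\phi^{n-1}$, where $\phi$ is the encoding length. Veselov \& Chirkov \cite{VC,CV} obtained
\begin{align}
|\vertex(\PC_I)|&\le m^{n/2}\cdot O(n)^{\frac32n+1.5}\cdot\log^{n-1}(n\Delta_{ext}),\label{eq:ext}\\
|\vertex(\PC_I)|&\le m^{n}\cdot O(n)^{n+1.5}\cdot\log^{n-1}(n\Delta).\label{eq:cv}
\end{align}
Here $\Delta_{ext}$ bounds the $n\times n$ minors of $(A\,b)$, so it depends on $b$. For fixed $n$, the exponent of $m$ in \eqref{eq:ext} can be taken to be $\lfloor n/2\rfloor$. For small $\Delta$, a better estimate is that of \cite{GMS}:
\begin{equation}\label{eq:gms}
|\vertex(\PC_I)|\le2\cdot\tbinom mn\cdot\Delta^{n-1}.
\end{equation}
These three are the general bounds quoted in the recent account of Chirkov, Veselov et al.\ \cite[Section~1.1]{Edges}.

In the other direction, B\'ar\'any, Howe \& Lov\'asz \cite{BHL} showed that the exponent $n-1$ of $\phi$ is optimal. Veselov showed that, for fixed $n$, the corner polyhedra in a certain family with determinant $\Delta$ have $\Omega(\log^{n-1}\Delta)$ vertices on average; see \cite[Section~4]{VC}. For lower bounds that also grow with $m$, see Chirkov \cite{Chirkov} and the survey \cite{Zolotykh}.

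Let $V(n,m,\Delta)$ be the maximum of $|\vertex(\PC_I)|$ over all $\Delta$-modular $A\in\ZZ^{m\times n}$ of rank $n$ and all $b\in\ZZ^m$. Rows may be repeated, so shorter systems are included.

\begin{theorem}\label{th:main}
For all integers $m\ge n\ge2$ and $\Delta\ge1$,
\begin{equation}\label{eq:main}
V(n,m,\Delta)\approx
\begin{cases}
\mu\cdot\bigl(1+\frac1n\ln\frac{\Delta}{\mu}\bigr)^{n-1},&\text{if }\Delta\ge\mu,\\[4pt]
\Delta\cdot\min\bigl\{1+\frac1n\ln\frac{\mu}{\Delta},\ \Delta^{2/n},\ n\bigr\}^{n/2},&\text{if }\Delta\le\mu.
\end{cases}
\end{equation}
\end{theorem}

The second line of \eqref{eq:main} is at most $\mu$. Hence, in all cases,
\begin{equation}\label{eq:simple}
|\vertex(\PC_I)|\le2^{O(n)}\cdot(m/n)^{\lfloor n/2\rfloor}\cdot\bigl(1+\tfrac1n\ln\Delta\bigr)^{n-1}.
\end{equation}
This halves the exponent of $m$ in \eqref{eq:cv} and \eqref{eq:gms}, and it removes $b$ from \eqref{eq:ext}. It also saves a factor $n^{\Omega(n)}$ in both \eqref{eq:ext} and \eqref{eq:cv}. For fixed $n$, the theorem gives the exact order of growth, uniformly in $m$ and $\Delta$:
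$$
V(n,m,\Delta)=\Theta_n\bigl(N\log^{n-1}(2+\Delta/N)\bigr),\qquad N=\min\{m^{\lfloor n/2\rfloor},\Delta\}.
$$
Table~\ref{tab} collects the estimates.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{||c|c||}
\hline
$m^n\cdot O(n)^{n-1}\cdot\phi^{n-1}$ & Cook, Hartmann et al.\ \cite{CHKM}\\ \hline
$m^{n/2}\cdot O(n)^{\frac32n+1.5}\cdot\log^{n-1}(n\Delta_{ext})$ & Veselov \& Chirkov \cite{VC}\\ \hline
$m^{n}\cdot O(n)^{n+1.5}\cdot\log^{n-1}(n\Delta)$ & Chirkov \& Veselov \cite{CV}\\ \hline
$2\cdot\binom mn\cdot\Delta^{n-1}$ & Gribanov, Malyshev \& Shumilov \cite{GMS}\\ \hline
$2\cdot\binom mn\cdot\binom{n+\Delta-2}{n-1}$ & this work, Corollary~\ref{cor:explicit}\\ \hline
$2^{O(n)}\cdot(m/n)^{\lfloor n/2\rfloor}\cdot(1+\frac1n\ln\Delta)^{n-1}$ & this work, \eqref{eq:simple}\\ \hline
formula \eqref{eq:main}, tight up to $2^{O(n)}$ & this work, Theorem~\ref{th:main}\\ \hline
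\end{tabular}
\caption{Upper bounds on $|\vertex(\PC_I)|$}\label{tab}
\end{table}

The upper bound is proved in two steps. We first charge the vertices of $\PC_I$ to the feasible bases of a slightly relaxed system, so that a base $\BC$ pays $\lesssim\psi(D_{\BC})$. We then show that few feasible bases have a large determinant.

\subsection{From integer vertices to feasible bases}

\begin{definition}
Let $\beta\in\RR^m$. A base $\BC$ is \emph{feasible} for $Ax\le\beta$ if the point $p_{\BC}=A_{\BC}^{-1}\beta_{\BC}$ satisfies the system. The system is \emph{generic} if, at each point of $\RR^n$, the rows that hold with equality are linearly independent.
\end{definition}

The non-generic vectors $\beta$ lie in finitely many hyperplanes. Until the end of Section~\ref{sec:upper}, we assume $\PC_I\neq\emptyset$ and fix a generic system with
$$
b_i+\tfrac12\le\beta_i<b_i+1\qquad\text{for all }i.
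$$
Let $\BS$ be its family of feasible bases. Linear programming gives two facts.
\begin{itemize}
\item[(L1)] If $\ip cx$ is bounded above on $\{Ax\le\beta\}$, then $c=A_{\BC}^\top y$ for some $\BC\in\BS$ and $y\ge0$.
\item[(L2)] The open cones $\{A_{\BC}^\top y\colon y>0\}$, $\BC\in\BS$, are pairwise disjoint.
\end{itemize}

For $v\in\vertex(\PC_I)$ put $s=s(v)=\beta-Av\ge\frac12\one$ and
$$
M_v=\{z\colon|\ip{a_i}{z}|\le s_i\text{ for all }i\},\qquad K_v=\conv\{0,\,a_1/s_1,\dots,a_m/s_m\}.
$$
Both sets are bodies, and
\begin{equation}\label{eq:polar}
\ip{c}{x-v}\le1\qquad\text{whenever }c\in K_v\text{ and }Ax\le\beta.
\end{equation}
If $z\in M_v$ is integer, then $v\pm z\in\PC\cap\ZZ^n$, and so $z=0$. Together with (F1) this gives
\begin{equation}\label{eq:mink}
M_v\cap\ZZ^n=\{0\},\qquad\vol M_v\le2^n .
\end{equation}
The set $v+M_v$ is the Macbeath region of the relaxed polyhedron at $v$. The idea of counting such regions in the dual space through (F2) comes from polytope approximation; see Arya, da~Fonseca \& Mount \cite{AFM}.

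\begin{lemma}\label{lm:cones}
There are convex cones $C_v$, $v\in\vertex(\PC_I)$, such that
\begin{enumerate}
\item $\vol M_v\cdot\vol(C_v\cap K_v)\gtrsim n^{-n}$ for every $v$;
\item every non-zero vector belongs to $\lesssim1$ of these cones.
\end{enumerate}
\end{lemma}

\begin{proof}
By Fubini's theorem, the mean of $\vol(K_v\cap(2c-K_v))$ over $c\in K_v$ equals $2^{-n}\vol K_v$. So there are a point $c_v$ and a symmetric body $S_v$ with $c_v+S_v\subseteq K_v$ and $\vol S_v\ge2^{-n}\vol K_v$. Since $M_v^\circ=\conv(K_v\cup-K_v)$ and $0\in K_v$, we have
$$
S_v\subseteq\tfrac12(K_v-K_v)\subseteq M_v^\circ\subseteq K_v-K_v .
$$
By (F3), $\vol S_v\gtrsim\vol M_v^\circ$. Taking polars and using (F2), we obtain
\begin{equation}\label{eq:S}
M_v\subseteq S_v^\circ,\qquad\vol M_v\cdot\vol S_v\gtrsim n^{-n},\qquad\vol S_v^\circ\lesssim\vol M_v .
\end{equation}
Let $C_v$ consist of the positive multiples of the points of $c_v+\frac12S_v$. Statement~1 follows from \eqref{eq:S}.

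For Statement~2, take $c\ne0$ that lies in some of the cones. Among the vertices whose cones contain $c$, let $v$ minimize $\ip cv$. Rescale $c$ so that $c\in c_v+\frac12S_v$; then $c+\frac12S_v\subseteq K_v$. Let $v'$ be any vertex with $c\in C_{v'}$, and put $z=v'-v$. By \eqref{eq:polar}, $\ip cz+\frac12\ip gz\le1$ for all $g\in S_v$. Since $\ip cz\ge0$, it follows that $z\in2S_v^\circ$.

By \eqref{eq:mink}, the translates $z+\frac12M_v$ for different integer $z$ are disjoint. For $z\in2S_v^\circ$ they lie in $\frac52S_v^\circ$. So the number of vertices $v'$ is at most $5^n\vol S_v^\circ/\vol M_v\lesssim1$.
\end{proof}

\begin{theorem}\label{th:local}
$\displaystyle|\vertex(\PC_I)|\lesssim\sum_{\BC\in\BS}\psi(D_{\BC})$.
\end{theorem}

\begin{proof}
Fix a vertex $v$ and let $s=s(v)$. By \eqref{eq:polar} and (L1), every $c\in K_v$ has the form $A_{\BC}^\top y$ with $\BC\in\BS$ and $y\ge0$. Moreover, $\ip{y}{s_{\BC}}=\ip{c}{p_{\BC}-v}\le1$.

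Let $\Sigma=\{\eta\in\RR^n_{>0}\colon\sum_i\eta_i=1\}$, with the measure $d\eta=d\eta_1\cdots d\eta_{n-1}$. The substitution $y=t\eta$, for which $dy=t^{n-1}dt\,d\eta$, yields
$$
\vol(C_v\cap K_v)\le\frac1n\sum_{\BC\in\BS}\int_\Sigma[A_{\BC}^\top\eta\in C_v]\,\frac{D_{\BC}}{\ip{\eta}{s_{\BC}}^n}\,d\eta,
$$
where $[\,\cdot\,]$ denotes the indicator.

We bound $\vol M_v$ in two ways. First, $\vol M_v\le2^n\le4^n\ip{\eta}{s_{\BC}}^n$ by \eqref{eq:mink}, because $s\ge\frac12\one$. Second, $M_v$ lies in the parallelepiped defined by the rows of $\BC$, so the AM--GM inequality gives
$$
D_{\BC}\vol M_v\le2^n\prod_{i\in\BC}s_i\le2^n\ip{\eta}{s_{\BC}}^n\prod_i(n\eta_i)^{-1}.
$$
Combining these estimates with Statement~1 of Lemma~\ref{lm:cones}, we get
$$
1\lesssim n^n\sum_{\BC\in\BS}\int_\Sigma[A_{\BC}^\top\eta\in C_v]\,\min\Bigl\{D_{\BC},\prod_i(n\eta_i)^{-1}\Bigr\}\,d\eta .
$$
We sum over $v$ and apply Statement~2. This gives
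$$
|\vertex(\PC_I)|\lesssim\sum_{\BC\in\BS}I(D_{\BC}),\qquad I(D)=n^n\int_\Sigma\min\Bigl\{D,\prod_i(n\eta_i)^{-1}\Bigr\}\,d\eta .
$$

It remains to estimate $I(D)$. Put $\alpha=n/(n+\ln D)\in(0,1]$. The integrand is at most $D^\alpha\prod_i(n\eta_i)^{\alpha-1}$. We use Dirichlet's integral and the inequalities $\Gamma(\alpha)\le1/\alpha$ and $x\Gamma(x)\ge(x/e)^x$ for $x>0$:
$$
I(D)\le D^\alpha n^{n\alpha}\frac{\Gamma(\alpha)^n}{\Gamma(n\alpha)}\le n\,D^\alpha(e/\alpha)^{n\alpha}\alpha^{1-n}.
$$
Here $D^\alpha\le e^n$, $(e/\alpha)^\alpha\le e$ and $\alpha^{1-n}=\psi(D)$. Hence $I(D)\le ne^{2n}\psi(D)$.
\end{proof}

\subsection{Proof of the upper bound in \eqref{eq:main}}\label{sec:upper}

We start with a weighted form of the upper bound theorem. The proof combines Seidel's argument \cite{Seidel} with the Cauchy--Schwarz inequality and, for odd $n$, with sampling in the manner of Clarkson \& Shor \cite{CS}. We write $w(\SC)=\prod_{i\in\SC}w_i$.

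\begin{lemma}\label{lm:ubt}
Let $W\ge1$, $w\in[0,W]^m$ and $\sum_iw_i^2\le nY$. Then $\sum_{\BC\in\BS}w(\BC)\lesssim W\,Y^d$. In particular, $|\BS|\lesssim\mu$.
\end{lemma}

\begin{proof}
Fix $c$ that is not in the span of any $n-1$ rows. For $\BC\in\BS$ write $c=\sum_{i\in\BC}y_ia_i$, and split $\BC$ into $\BC^+$ and $\BC^-$ according to the sign of $y_i$. The point $p_{\BC}$ is the unique maximizer of $\ip cx$ on the face where the rows of $\BC^-$ are tight. It is also the unique minimizer on the face where the rows of $\BC^+$ are tight. So both maps $\BC\mapsto\BC^+$ and $\BC\mapsto\BC^-$ are injective.

Let $\mathscr S$ be the family of all subsets of feasible bases. Let $E_j$ be the sum of $w(\SC)^2$ over the $j$-element sets $\SC\in\mathscr S$. We group the bases by $j=|\BC^+|$ and apply the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:CS}
\sum_{\BC\in\BS}w(\BC)\le\sum_{j=0}^n\sqrt{E_jE_{n-j}},\qquad\text{where }\ E_j\le\frac{(nY)^j}{j!}\le e^nY^j .
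\end{equation}
So the sum is $\lesssim Y^{n/2}$. This proves the lemma if $n$ is even or $Y\le W^2$.

Now let $n=2d+1$ and $Y>W^2$. Form a random set $\RC$ that contains one fixed base and contains every other index $i$ independently with probability $w_i^2/W^2$. The system $A_{\RC}x\le\beta_{\RC}$ is generic and has rank $n$. By the first paragraph, each of its feasible bases is determined by the smaller of its two parts and the sign of that part. So it has at most $2\sum_{l\le d}\binom{|\RC|}{l}$ feasible bases.

Every $\SC\in\mathscr S$ with $\SC\subseteq\RC$ defines a non-empty face of this subsystem. That face has a vertex, so $\SC$ lies in one of these bases. Also, $\mathbb E|\RC|\le2nY/W^2$, and $\mathbb E\binom{|\RC|}{l}\le(\mathbb E|\RC|)^l/l!$ by independence. Therefore
$$
W^{-2j}E_j\le\mathbb E\,|\{\SC\in\mathscr S\colon\SC\subseteq\RC\}|\le2^{n+1}\sum_{l\le d}\frac{(2nY/W^2)^l}{l!}\lesssim(Y/W^2)^d .
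$$
For $j\ge d+1$ this gives
$$
E_jE_{n-j}\lesssim W^{2(j-d)}Y^{d+n-j}=W^2Y^{2d}(W^2/Y)^{j-d-1}\le W^2Y^{2d}.
$$
One of $j$ and $n-j$ is always at least $d+1$, so \eqref{eq:CS} proves the first statement. For the second, take $w=\one$, $W=1$ and $Y=m/n$.
\end{proof}

The estimate $n^{n/2}\Delta$ in the next lemma is due to \cite{Bludov}; for an earlier volume argument see \cite{ELS}. The main point is Statement~2. It interpolates between McMullen's theorem and the bound of Carl \& Pajor \cite{CP} and Gluskin \cite{Gluskin} on the volume of a polytope with few vertices.

\begin{lemma}\label{lm:det}
The following statements hold:
\begin{enumerate}
\item $\sum_{\BC\in\BS}D_{\BC}\lesssim\Delta\cdot\min\{n^{n/2},\Delta\}$;
\item for $0<X\le\mu$, the number of bases $\BC\in\BS$ with $D_{\BC}\ge\Delta/X$ is $\lesssim X\bigl(1+\frac1n\ln\frac\mu X\bigr)^{n/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
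Take $Q$ from (F4) and put $\tilde a_i=Q^{-1/2}a_i$, so that $\|\tilde a_i\|_2\le1$. As in Nikolov \cite{Nikolov}, the Cauchy--Binet formula gives $\det Q\le\Delta^2n^n/n!\lesssim\Delta^2$.

Put $f_{\BC}(g)=\sum_{i\in\BC}|\ip{g}{\tilde a_i}|$. For a symmetric body $G$ and $\rho>0$, let $\BS(G,\rho)$ consist of the bases $\BC\in\BS$ with $f_{\BC}\le\rho n$ on $G$. For such a base, the parallelepiped $\{\sum_{i\in\BC}y_i\tilde a_i\colon0<y_i<1\}$ lies in $\rho nG^\circ$ and has volume $D_{\BC}/\sqrt{\det Q}$. These parallelepipeds are disjoint by (L2). So (F2) implies
\begin{equation}\label{eq:test}
\sum_{\BC\in\BS(G,\rho)}D_{\BC}\lesssim\frac{\Delta\,\rho^n}{\vol G}.
\end{equation}

\emph{Statement 1.} If $G$ is the Euclidean unit ball, then $\BS(G,1)=\BS$ and $\vol G\gtrsim n^{-n/2}$. If $G$ is the Voronoi cell of the lattice $Q^{-1/2}\ZZ^n$, then $|\ip{g}{\tilde a_i}|\le\frac12\|\tilde a_i\|_2^2$ on $G$, because $\tilde a_i$ is a lattice vector. So again $\BS(G,1)=\BS$, and now $\vol G=(\det Q)^{-1/2}\gtrsim1/\Delta$. Apply \eqref{eq:test} to these two bodies.

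\emph{Statement 2.} Put $\lambda=(1+\frac1n\ln\frac\mu X)^{1/2}$. We need the bound $X\lambda^n$. If $\lambda^2\ge n$, it follows from Statement~1, so assume $\lambda^2<n$. Consider the symmetric body
$$
G=\Bigl\{g\colon\|g\|_2\le2\sqrt n,\ \ \sum_{i=1}^me^{2\lambda|\ip{g}{\tilde a_i}|}\le8m\,e^{2\lambda^2}\Bigr\}.
$$
For a standard Gaussian vector $g$, we have $\mathbb E\|g\|_2^2=n$ and $\mathbb E\,e^{2\lambda|\ip{g}{\tilde a_i}|}\le2e^{2\lambda^2}$. By Markov's inequality, $G$ has Gaussian measure at least $1/2$, and hence $\vol G\ge1/2$. By \eqref{eq:test}, the family $\BS(G,4\lambda)$ contains $\lesssim X\lambda^n$ bases with $D_{\BC}\ge\Delta/X$. It now suffices to show that $\BS'=\BS\setminus\BS(G,4\lambda)$ has $\lesssim X$ elements.

Let $\BC\in\BS'$. There are $g_{\BC}\in G$ and a signed sum $z=\sum_{i\in\BC}\pm\tilde a_i$ with $\ip{g_{\BC}}{z}>4\lambda n$. For every $g'\in G$ with $\ip{g'}{z}\ge0$, the point $g=(g_{\BC}+g')/2$ lies in $G$ and satisfies $f_{\BC}(g)\ge\ip gz\ge2\lambda n$. These points fill a fraction $2^{-n-1}$ of the volume of $G$. By averaging, a single $g\in G$ satisfies $f_{\BC}(g)\ge2\lambda n$ for at least $2^{-n-1}|\BS'|$ bases $\BC\in\BS'$.

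For this $g$, put $w_i=e^{\lambda|\ip{g}{\tilde a_i}|}$, so that $w(\BC)=e^{\lambda f_{\BC}(g)}$. By the definition of $G$, Lemma~\ref{lm:ubt} applies with $W=e^{2n}$ and $Y=8(m/n)e^{2\lambda^2}$. Hence
$$
2^{-n-1}|\BS'|\,e^{2\lambda^2n}\le\sum_{\BC\in\BS}w(\BC)\lesssim\mu\,e^{\lambda^2n}.
$$
Thus $|\BS'|\lesssim\mu\,e^{-\lambda^2n}\le X$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Put $N=\min\{\mu,\Delta\}$, $D_0=\Delta/N$ and $\ell=1+\frac1n\ln\frac\mu N$. We estimate the sum in Theorem~\ref{th:local}.

Bases with $D_{\BC}<D_0$ exist only if $N=\mu$. By Lemma~\ref{lm:ubt}, they contribute $\lesssim N\psi(D_0)$.

For an integer $j\ge0$, consider the bases with $e^{jn}D_0\le D_{\BC}<e^{(j+1)n}D_0$. By Lemma~\ref{lm:det} with $X=e^{-jn}N$, their number is $\lesssim e^{-jn}N(\ell+j)^{n/2}$. Each of them has $\psi(D_{\BC})\le(j+2)^n\psi(D_0)$. Since $\ell+j\le(j+2)\ell$, we obtain
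$$
|\vertex(\PC_I)|\lesssim N\ell^{n/2}\psi(D_0)\sum_{j\ge0}\bigl(e^{-j}(j+2)^{3/2}\bigr)^n\lesssim N\ell^{n/2}\psi(D_0).
$$
For $\Delta\ge\mu$, this is $\mu\,\psi(\Delta/\mu)$, as required. For $\Delta\le\mu$, it is $\Delta\,\ell^{n/2}$, which gives the first term of the minimum in \eqref{eq:main}. The other two terms follow from Theorem~\ref{th:local} and Statement~1 of Lemma~\ref{lm:det}, because $\psi(D)\le D$.
\end{proof}

\subsection{Proof of the lower bound in \eqref{eq:main}}

\begin{definition}
A feasible integer system $Ax\le b$ of rank $n$ is \emph{smooth} if exactly $n$ rows are tight at each vertex of $\PC$, and these rows have determinant $\pm1$.
\end{definition}

For a smooth system, every vertex of $\PC$ is integer, and so it is a vertex of $\PC_I$. Our first construction starts from the well-known system with $0/1$ rows whose vertices correspond to permutations (compare \cite{ELS}), and refines it.

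\begin{lemma}\label{lm:smooth}
Let $r$ be even with $2\le r\le2d$, and let $t\ge1$ be an integer. There is a smooth system in $\RR^n$ with at most $2^{r+1}t^2n$ rows, with $\Delta(A)\le(4rt^2)^d$, and with $\gtrsim(rt)^{2d}$ vertices.
\end{lemma}

\begin{proof}
We use the standard operation of cutting off a face. Let $\SC$ be a subset of a feasible base of a smooth system, with $|\SC|\ge2$. Add the inequality $\ip{\sum_{i\in\SC}a_i}{x}\le\sum_{i\in\SC}b_i-\varepsilon$ for a small rational $\varepsilon>0$, and then scale the right-hand side to make it integer. Each feasible base $\BC\supseteq\SC$ is replaced by the $|\SC|$ bases in which the new row takes the place of one row of $\SC$. The other feasible bases do not change, and the system stays smooth.

Let $\rho\le r$ be even and positive. Start with the system $x\le0$ in $\RR^\rho$. Cut at all sets $\SC\subseteq\{1,\dots,\rho\}$ with $|\SC|\ge2$, in order of decreasing size. This performs the barycentric subdivision of the normal cone. The rows are now the indicator vectors $\one_{\SC}$ of the non-empty sets. The feasible bases correspond to the $\rho!$ chains $\SC_1\subset\dots\subset\SC_\rho$ with $|\SC_j|=j$.

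Next, consider each pair $\SC\subset\SC'$ with $|\SC|$ odd and $|\SC'|=|\SC|+1$. Insert all rows $p\one_{\SC}+p'\one_{\SC'}$ with coprime $p,p'\in\{1,\dots,t\}$, in order of increasing $p+p'$. As in the Stern--Brocot construction, each new row is the sum of two currently neighbouring rows, so each insertion is a cut. The number of coprime pairs is at least $t^2(1-\sum_{j\ge2}j^{-2})>t^2/3$. A chain splits into the $\rho/2$ disjoint pairs $(\SC_1,\SC_2),(\SC_3,\SC_4),\dots$, and these are subdivided independently. So the resulting block has at least $\rho!\,(t^2/3)^{\rho/2}$ vertices.

The block has at most $2^\rho+\rho2^\rho t^2\le2^{r+1}t^2\rho$ rows, and their entries lie in $[0,2t]$. By Hadamard's inequality, its $\rho\times\rho$ minors are at most $(4rt^2)^{\rho/2}$ in absolute value.

Write $2d$ as a sum of at most $2d/r+1$ positive even numbers $\rho\le r$. Take the Cartesian product of the corresponding blocks and, if $n$ is odd, of a half-line. The numbers of rows add up, while the numbers of vertices and the largest minors multiply. Finally, $\rho!\ge r^\rho e^{-r}$, so the product of the factorials is at least $r^{2d}e^{-2n}$.
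\end{proof}

The logarithmic factor comes from averaging over sublattices, as in Veselov's bound for corner polyhedra \cite{VC}. We average at all vertices at once and keep track of the dependence on $n$.

\begin{lemma}\label{lm:random}
Let $A_0x\le b_0$ be a smooth system in $\RR^n$ with $N_0$ vertices, and let $q\ge e^{7n}$ be a prime. There is an integer system $Ax\le b$ of the same size with $\Delta(A)=q\,\Delta(A_0)$ and $|\vertex(\PC_I)|\gtrsim N_0\,\psi(q)$.
\end{lemma}

\begin{proof}
Put $X=q/(2(2e)^n)$ and $\UC=\{u\in\ZZ^n_{\ge1}\colon\prod_iu_i\le X\}$. Rounding down maps the set $\{y\ge\one\colon\prod_iy_i\le X\}$ into $\UC$, so its volume is at most $|\UC|$. Since $\ln X-1\ge\ln q-3n\ge(n+\ln q)/2$, we get
$$
|\UC|\ge\int_0^{\ln X}\frac{e^\tau\tau^{n-1}}{(n-1)!}\,d\tau\ge\frac Xe\cdot\frac{(\ln X-1)^{n-1}}{(n-1)!}\gtrsim q\,\psi(q).
$$

For a feasible base $\BC$ and $u\in\ZZ^n$, let $x(\BC,u)$ be the integer point whose slacks in the rows of $\BC$ equal $u$. We multiply $b_0$ by a large integer, so that the points $x(\BC,u)$ with $u\in\UC$ are all distinct and lie in $\PC_0=\{A_0x\le b_0\}$.

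Choose $(g,g_0)\in(\ZZ/q\ZZ)^{n+1}$ uniformly at random, and put $\Lambda=\{x\in\ZZ^n\colon\ip gx\equiv g_0\pmod q\}$. An integer point lies in $\Lambda$ with probability $1/q$. Two points that are distinct modulo $q$ both lie in $\Lambda$ with probability $1/q^2$.

Fix $\BC$ and $u\in\UC$, and let $T=\{u'\in\ZZ^n_{\ge0}\colon\sum_iu'_i/u_i\le n\}$. The unit cubes $u'+[0,1)^n$, $u'\in T$, lie in the simplex $\{y\ge0\colon\sum_iy_i/u_i\le2n\}$. Hence $|T|\le(2n)^nX/n!\le q/2$. All coordinates of the points of $T$ are at most $nX<q$. As the base is unimodular, the points $x(\BC,u')$, $u'\in T$, are distinct modulo $q$.

So, with probability at least $1/q-(q/2)/q^2=1/(2q)$, the point $x(\BC,u)$ lies in $\Lambda$ and none of the other points $x(\BC,u')$, $u'\in T$, does. In this event $g\ne0$. Moreover, $x(\BC,u)$ is the unique minimizer on $\PC_0\cap\Lambda$ of the affine function $x(\BC,u')\mapsto\sum_iu'_i/u_i$. It is therefore a vertex of $\conv(\PC_0\cap\Lambda)$.

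For some $(g,g_0)$, at least $N_0|\UC|/(2q)\gtrsim N_0\psi(q)$ of these events occur. Then $g\neq0$, so $\Lambda=x_0+H\ZZ^n$ with integer $x_0$ and $H$, where $|\det H|=q$. Take $A=A_0H$ and $b=b_0-A_0x_0$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $N=\min\{\mu,\Delta\}$. There is a smooth system with at most $m$ rows, with $\Delta(A)\le N$, and with $\gtrsim N$ vertices. Indeed, for $N<8^d$ take $x\le0$. Otherwise use Lemma~\ref{lm:smooth} with $r=2$ and $t=\lfloor(N^{1/d}/8)^{1/2}\rfloor$. We call this the basic system.

\emph{The case $\Delta\ge\mu$.} If $\Delta/\mu<2e^{7n}$, then $\psi(\Delta/\mu)\lesssim1$ and the basic system suffices. Otherwise Bertrand's postulate gives a prime $q$ with $\Delta/(2\mu)\le q\le\Delta/\mu$. Lemma~\ref{lm:random} turns the basic system into a $\Delta$-modular one with $\gtrsim\mu\,\psi(q)\gtrsim\mu\,\psi(\Delta/\mu)$ integer vertices.

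\emph{The case $\Delta\le\mu$.} Let $h$ be the minimum in \eqref{eq:main}. If $h<8$, the basic system suffices. Otherwise let $r$ be the largest even integer not exceeding $h/4$. Then $r\ge h/8$ and $2\le r\le2d$. Put $\delta=\Delta^{1/d}$. Since $\delta\ge h\ge4r$, the number $t=\lfloor(\delta/(4r))^{1/2}\rfloor$ is positive, and $\delta/(16r)\le t^2\le\delta/(4r)$.

The system of Lemma~\ref{lm:smooth} has $\Delta(A)\le\delta^d=\Delta$. It has at most $2^r\delta n\le m$ rows, because
$$
\frac{m}{\delta n}=(\mu/\Delta)^{1/d}\ge e^{h-1}\ge2^r .
$$
Its number of vertices is $\gtrsim(r^2t^2)^d\gtrsim(h\delta)^d\ge\Delta\,h^{n/2}/\sqrt n\gtrsim\Delta\,h^{n/2}$. This completes the proof of Theorem~\ref{th:main}.
\end{proof}

\subsection{Conclusions and open questions}

By Theorem~\ref{th:main}, no bound on $|\vertex(\PC_I)|$ in terms of $n$, $m$ and $\Delta$ can improve on \eqref{eq:main} by more than a factor $2^{O(n)}$. We have not optimized the base of this exponential. It matters when both $m/n$ and $\Delta$ are small, and there Corollary~\ref{cor:explicit} can be the better estimate.

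Our upper bound is a counting argument and gives no algorithm. It would be useful to enumerate $\vertex(\PC_I)$ in time comparable to \eqref{eq:main}. Another natural problem is to find an analogue of Theorem~\ref{th:local} for faces of positive dimension; for edges of corner polyhedra, see \cite{Edges}.

\end{document}
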